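\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{A Sharp Threshold for the Global Convergence of\\ Multi-Grade Training at Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-grade training grows a deep network one layer at a time and fits each new layer to the residual left by the frozen earlier ones. We determine what this procedure reaches as grades are added, for sine networks of any fixed width $m\ge1$ trained by the proximal--gradient iteration of MG-SpaIR. The answer changes at an explicit value $\sigma_m$ of the initialization gain. Above $\sigma_m$, the reconstruction converges almost surely to a global least-squares solution over all images or, with $\ell_0$ regularization, to a local minimizer of the pixel-space model. Any image with $N$ pixels is fitted to relative accuracy $\varepsilon$ in $O(N\log(1/\varepsilon))$ grades on average, whatever its frequency content, and the order $N$ is optimal for the algorithm. Below $\sigma_m$, no number of grades resolves an edge on a fine grid. We also prove that, without regularization, spectral bias persists between the pixels on both sides of the threshold. The proofs compare the distribution of the trained layers with that of a chaotic random dynamical system.
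\end{abstract}

\section{Introduction}

We study the limit of multi-grade training as the number of grades grows. In multi-grade deep learning \cite{xu}, each grade appends a hidden layer and an output layer to a frozen network, and trains only these two layers on the current residual. Liao, Huang, Fang, Prater-Bennette, Shen and Xu \cite{liao} combined this strategy with implicit neural representations (INRs) and an $\ell_0$ penalty. Their method, MG-SpaIR, restores an image from one degraded observation. They report that adding grades recovers high frequencies, and that artifacts appear unless the penalty acts on the output grid.

The convergence theorem of \cite{liao} concerns a single grade. Assuming bounded iterates, it gives asymptotic stationarity in that grade's variables, which is compatible with a poor reconstruction. Zhang, Shen and Xu \cite{zsx} identify as fundamental the question of whether grade-wise training drives the error to zero. They construct weights for which it does, and leave the behavior of gradient descent open.

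Two obstacles stand in the way. First, a narrow layer sees only the output of the previous layer, so information that one grade loses is lost for good. Second, the usual proofs of global convergence need a layer whose size grows with the number of data points. Here each grade has a bounded number of parameters, and all progress must come from depth.

We answer the question for sine networks with random initialization and a fixed number of gradient steps per grade. Our contributions are the following.
\begin{itemize}
\item \textbf{A sharp threshold at every width.} Above an explicit gain $\sigma_m$, the algorithm solves the pixel-space problem almost surely, even at width one. Below $\sigma_m$, it fails on fine grids. Boundedness of the iterates is not assumed.
\item \textbf{The optimal number of grades.} Above the threshold, $O(N\log(1/\varepsilon))$ grades suffice in expectation for every image with $N$ pixels. For almost all binary images, order $N$ grades are necessary at every gain.
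\item \textbf{Spectral bias between the pixels.} For every gain other than $\sigma_m$, the Fourier coefficients of the unregularized network decay at a rate that neither more grades nor more pixels can change.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model and the algorithm. The theorems are stated in Section~\ref{sec:conv} and applied in Section~\ref{sec:cons}. Section~\ref{sec:concl} lists what remains open. The appendices contain the proofs.

\section{Related Work}\label{sec:related}

\noindent\textbf{Multi-grade learning.}
Convergence of gradient descent within one grade is proved in \cite{fx25,liao}, and the reduction of spectral bias is studied in \cite{fx24}. The results of \cite{zsx,zsx2} let the number of grades grow at fixed width, but their weights are constructed from the target and not trained. We take the descent inequality for the thresholding step from \cite{liao}. Stabilization of the support is a standard device for $\ell_0$ models; see \cite{sxz}.

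\medskip\noindent\textbf{Global convergence of gradient training.}
For $N$ data points, Nguyen and Mondelli \cite{nm} use one layer of width $N$, and Bombari, Amani and Mondelli \cite{bam} use layers of width about $\sqrt N$. Chatterjee \cite{chat} allows narrow layers when the input dimension is at least $N$. Our width and input dimension are both independent of $N$, and we know of no earlier global convergence theorem for gradient-trained multi-grade networks in this regime. Deep stochastic configuration networks \cite{scn} accept a random neuron only if it passes a test against the residual. Random feature boosting \cite{rfr} builds residual blocks from untrained features. Our algorithm has no acceptance test, no skip connection between hidden layers, and trained hidden weights.

\medskip\noindent\textbf{Order and chaos in random networks.}
The order--chaos transition and its link to trainability go back to \cite{poole,schoen}. Combette, Venaille and Pustelnik \cite{cvp} locate it for infinitely wide sine networks, and observe high-frequency artifacts on the chaotic side. At finite width, the relevant quantity is the drift of the logarithmic distance between two inputs. Caesar \cite{caesar} computes this drift to first order, and Kozdoba and Mannor \cite{km} prove a sharp synchronization threshold for deep Gaussian processes. Our $\sigma_m$ is a threshold of the same kind. What is new is the proof that it decides the outcome of training.

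\medskip\noindent\textbf{Mixing by random maps.}
Deriving mixing from a positive Lyapunov exponent, negative moments of the two-point distance and Harris' theorem is a known method \cite{bs,bcg}. Appendix~\ref{app:B} adapts it to sine layers.

\section{Model and Algorithm}\label{sec:model}

\subsection{The Restoration Model}
Let $x_1,\dots,x_N$ be pixels in $\Omega=[-1,1]^d$, with $N\ge2$. An image is a vector $y\in\R^N$. We are given data $g\in\R^{N'}$, a degradation matrix $A\in\R^{N'\times N}$ and a matrix $B\in\R^{N''\times N}$, for example of finite differences. On all three spaces we use
\[
\ip{y}{y'}=\frac1N\sum_i y_iy_i',\qquad \|y\|^2=\ip yy .
\]
Operator norms are thus spectral norms. For parameters and features, $|\cdot|$ is the Euclidean norm. The objective of \cite{liao}, for one channel and divided by $N$, is
\begin{equation}\label{eq:model}
\LL(y,u)=\frac12\|Ay-g\|^2+\frac\beta2\|u-By\|^2+\frac\lambda N\|u\|_0,\qquad \beta,\lambda>0,
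\end{equation}
where $\|u\|_0$ counts the nonzero entries of $u$. Its gradient in $y$ is
\[
G(y,u)=A^T(Ay-g)+\beta B^T(By-u).
\]
The choice $B=0$ gives unregularized least squares; then $u$ remains zero.

\subsection{The Multi-Grade Algorithm}
Fix a width $m\ge1$ and an input frequency $\omega_0>0$. Starting from $a_0(x)=\omega_0x$ and $f_0=0$, grade $l$ defines
\[
a_l(x)=\sin\bigl(W_la_{l-1}(x)+b_l\bigr)\in\R^m,\qquad f_l(x)=f_{l-1}(x)+v_l\cdot a_l(x)+b_l'.
\]
Write $\xi=(W,b)$ for the hidden parameters of a grade and $\theta=(\xi,v,b')$ for all its parameters. Let $y(\theta)\in\R^N$ be the values of $f_l$ at the pixels, as a function of $\theta$ with the earlier grades frozen.

Fix $\gamma\in(0,1)$ and put $\zeta=\sqrt{2\gamma\lambda/\beta}$. The map $H_\zeta$ sets to zero all entries of modulus at most $\zeta$. Algorithm~\ref{alg} is the iteration analyzed in \cite{liao}, with a specified initialization and $K$ steps per grade.

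\begin{algorithm}[ht]
\caption{Multi-grade proximal--gradient training}\label{alg}
\begin{algorithmic}
\State $y_0\gets0$; \quad $u_0\gets0$
\For{$l=1,2,\dots$}
\State Draw $\xi_l^0\sim q$; \quad $\theta^0\gets(\xi^0_l,0,0)$; \quad $u^0\gets u_{l-1}$
\For{$k=0,\dots,K-1$}
\State $u^{k+1}\gets H_\zeta\bigl(\gamma By(\theta^k)+(1-\gamma)u^k\bigr)$
\State $\theta^{k+1}\gets\theta^k-\eta\,\nabla_\theta\LL\bigl(y(\theta),u^{k+1}\bigr)\big|_{\theta=\theta^k}$
\EndFor
\State $(\xi_l,v_l,b_l')\gets\theta^K$; \quad $y_l\gets y(\theta^K)$; \quad $u_l\gets u^K$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

Fix $M\ge1$, $T>0$ and a \emph{gain} $\sigma>0$. We assume throughout:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item the pixels are at mutual distance at least $e^{-N}$, and $\|A\|,\|B\|,\|g\|,N''/N\le M$;
\item the draws $\xi_l^0$ are independent, and under $q$ all entries are independent, the weights being $\mathcal N(0,\sigma^2/m)$ and the biases uniform on $[0,2\pi)$;
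\item $K\ge1$, $K\eta\le T$ and $0<\eta\le\eta_0$, where $\eta_0=\eta_0(T,M,m,d,\omega_0,\beta)>0$ comes from Lemma~\ref{lem:descent}.
\end{enumerate}
The training time $T$ of a grade may be arbitrarily large. The constants $c,C>0$ and $\kappa\in(0,1)$ may change from line to line. They depend only on $m,d,\omega_0,\sigma,\beta,\lambda,\gamma,\eta,K,T,M$, and \emph{never on $N$, the pixels or the data}. We write $\LL_l=\LL(y_l,u_l)$ and $G_l=G(y_l,u_l)$.

Let $Z_j$ be standard Gaussian and $\Theta_j$ uniform on $[0,2\pi)$, all independent. Define
\begin{equation}\label{eq:sigma}
X_m=\Bigl(\frac1m\sum_{j=1}^mZ_j^2\cos^2\Theta_j\Bigr)^{1/2},\qquad \sigma_m=\exp(-\E\log X_m).
\end{equation}
A random layer stretches an infinitesimal distance by a factor distributed as $\sigma X_m$. One has $\sigma_1=2\sqrt2\,e^{\gamma_E/2}\approx3.77$, where $\gamma_E$ is Euler's constant. Jensen's inequality gives $\sigma_m>\sqrt2$, and $\sigma_m\to\sqrt2$ as $m\to\infty$.

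\begin{theo}[Threshold]\label{th:threshold}
Let $m\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sigma>\sigma_m$, then almost surely $(y_l,u_l)$ converges to a local minimizer $(y^*,u^*)$ of $\LL$ on $\R^N\times\R^{N''}$. The limit minimizes $\LL$ among all pairs whose second component has the support of $u^*$, and
\[
u^*\in\operatorname{prox}_{\frac{\gamma\lambda}{\beta}\|\cdot\|_0}\bigl(\gamma By^*+(1-\gamma)u^*\bigr),
\]
with the proximal map taken entrywise. If $B=0$, then $y^*$ is a global minimizer of $\|Ay-g\|$ over $\R^N$.
\item If $\sigma<\sigma_m$, then for all $x,x'\in\Omega$,
\[
\E\sup_{l\ge0}|f_l(x)-f_l(x')|\le C|x-x'|^c .
\]
\end{enumerate}
\end{theo}

For $B=0$, put $e_l=\LL_l-\min\LL$ and $\tau_\varepsilon=\inf\{l:e_l\le\varepsilon e_0\}$.

\begin{theo}[Number of grades]\label{th:rate}
Let $0<\varepsilon\le1/2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\sigma>\sigma_m$, $B=0$ and $A\ne0$, and let $\mu$ be the least nonzero eigenvalue of $A^TA$. Then
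\[
\E\tau_\varepsilon\le C\,\frac N\mu\log\frac1\varepsilon .
\]
\item Let $\sigma>\sigma_m$ and let $B$ be arbitrary. The first $l$ with $\|G_l\|^2\le\varepsilon$ has expectation at most $CN\bigl(\varepsilon^{-1}+(1+\log N)^C\bigr)$.
\item Let $\sigma>0$, $A=I$ and $B=0$. If $g$ is uniform on $\{-1,1\}^N$ and independent of the initialization, then $\PP(\tau_{1/4}\le cN)\le Ce^{-cN}$.
\end{enumerate}
\end{theo}

The last theorem concerns the function $f_l$ on all of $\Omega$. For $\nu\in\mathbb Z^d$, write $\widehat f(\nu)=\int_\Omega f(x)e^{-i\pi\nu\cdot x}dx$.

\begin{theo}[Between the pixels]\label{th:off}
Let $\sigma\ne\sigma_m$ and $B=0$. For every $h\in L^2(\Omega)$ with $\int_\Omega h=0$, every $l\ge1$ and every $\nu\ne0$,
\[
\E\Bigl|\int_\Omega h\,(f_l-f_{l-1})\,dx\Bigr|\le Ce^{-cl}\|h\|_{L^2(\Omega)},\qquad
\E\sup_{l\ge0}|\widehat{f_l}(\nu)|\le C|\nu|^{-c}.
\]
\end{theo}

\noindent\textbf{Outline of the proofs.}
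Above the threshold, $O(\log N)$ random layers scramble the pixels. A neuron then has correlation of order $N^{-1/2}$ with any given residual, just as a vector of independent signs would. Each grade should therefore remove a fraction of order $1/N$ of the error.

The difficulty is that trained layers depend on the residual. Chaos amplifies small changes of the weights, so the trained features do not stay close to the untrained ones. We compare their distributions instead. Appendix~\ref{app:A} shows that training cannot make a rare choice of weights likely, and that it barely changes the law of a layer unless it lowers the loss. Appendix~\ref{app:B} treats random layers. Appendix~\ref{app:C} combines the two over windows of $O(\log N)$ grades.

\section{Consequences for Image Restoration}\label{sec:cons}

\noindent\textbf{Fitting and inpainting.}
If $A$ is the identity or a mask, then $\mu=1$. Above the threshold, the observed pixels are fitted to any fixed relative accuracy with $O(N)$ parameters on average. The bound is the same for a smooth image and for white noise.

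\medskip\noindent\textbf{Failure below the threshold.}
Let $A=I$ and $B=0$, and let $g$ be the $\pm1$ checkerboard on a uniform planar grid with an even number of columns. Pair horizontally adjacent pixels. For $\sigma<\sigma_m$, Theorem~\ref{th:threshold}(ii) gives $\E\sup_l|\ip{y_l}{g}|\le CN^{-c}$. Hence
\[
\E\inf_l\|y_l-g\|^2\ge1-CN^{-c},
\]
and infinitely many grades do scarcely better than the zero image. For $\sigma>\sigma_m$, the same algorithm converges to $g$ almost surely.

\medskip\noindent\textbf{Artifacts.}
Take $A=I$ and $B=0$, and sample $f^*(x)=\cos(\pi\nu\cdot x)$ on a grid as fine as desired. Above the threshold, $f_l\to f^*$ at every pixel. Nevertheless, Theorem~\ref{th:off} gives
\[
\E\inf_l\|f_l-f^*\|_{L^2(\Omega)}\ge\|f^*\|_{L^2(\Omega)}-C|\nu|^{-c}.
\]
Late grades fit the pixels through oscillations that are nearly orthogonal to any fixed function of mean zero. Convergence is therefore guaranteed only where the objective is evaluated. This supports the choice in \cite{liao} of regularizing on the output grid, where Theorem~\ref{th:threshold}(i) applies to every displayed pixel.

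\section{Conclusion}\label{sec:concl}
For multi-grade sine networks of fixed width, the sign of $\log(\sigma/\sigma_m)$ decides whether gradient training solves the pixel-space problem at all resolutions. When it does, the number of grades needed to fit an image is linear in the number of pixels.

The critical case $\sigma=\sigma_m$ remains open, and our constants are not explicit in $m$. The results concern many grades, whereas the experiments of \cite{liao} use a few. They assume uniform initial biases, zero initial output weights and a fixed number of steps per grade. They do not cover Adam or exact minimization within each grade.

\appendix
\section{Analysis of One Grade}\label{app:A}

Let $\FF_l$ be generated by $\xi_1^0,\dots,\xi_l^0$ and by $l$ auxiliary independent uniform variables, which serve only for coupling. Write $\E_l,\PP_l$ for conditioning on $\FF_l$. Within grade $l$, let $S_k=\supp u^k$, and define
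\[
\Delta_l=\LL_{l-1}-\LL_l,\qquad s_l=\sum_{k=1}^K\#(S_k\triangle S_{k-1}),\qquad \delta_l=\E_{l-1}[\Delta_l+s_l].
\]
Let $\phi_l\in\R^N$ list the first coordinate of $a_l$ at the pixels. All features have norm at most $R=\max(\sqrt m,\omega_0\sqrt d)$. Biases are read modulo $2\pi$. The law $q$ has a different dimension in the first grade, and we take constants that serve both dimensions.

\subsection{Descent}

\begin{lem}\label{lem:descent}
There is $\eta_0(T,M,m,d,\omega_0,\beta)>0$ such that, under \textup{(A1)--(A3)}, no step increases $\LL$, and
\begin{gather}
\sum_{k=0}^{K-1}\bigl(|\theta^{k+1}-\theta^k|^2+\|u^{k+1}-u^k\|^2\bigr)\le C\Delta_l,\label{eq:steps}\\
|\xi_l-\xi_l^0|^2+|v_l|^2+\|y_l-y_{l-1}\|^2+\|u_l-u_{l-1}\|^2+\|G_l-G_{l-1}\|^2\le C\Delta_l,\label{eq:move}\\
\ip{\one}{G_{l-1}}^2+\ip{\phi_l}{G_{l-1}}^2\le C\Delta_l,\qquad s_l\le CN\Delta_l.\label{eq:gain}
\end{gather}
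\end{lem}

\begin{proof}
As in \cite{liao}, completing the square shows that $u^{k+1}$ minimizes
\[
u\mapsto\LL(y(\theta^k),u)+\tfrac{\beta(1-\gamma)}{2\gamma}\|u-u^k\|^2.
\]
So the $u$-step lowers $\LL$ by at least $\frac{\beta(1-\gamma)}{2\gamma}\|u^{k+1}-u^k\|^2$.

We show by induction that each $\theta$-step lowers $\LL$ by at least $|\theta^{k+1}-\theta^k|^2/(2\eta)$. If this holds for all earlier steps, then $\LL(y(\theta^k),u^{k+1})\le\LL_0\le M^2/2$. By Cauchy--Schwarz, also $|\theta^k-\theta^0|^2\le2K\eta\LL_0\le TM^2$.

On the convex set $\{|(v,b')|\le1+M\sqrt T\}$, the functions $y(\theta)_i-y(\theta^k)_i$ and their first two derivatives are bounded, uniformly in $i$ and $\xi$. Hence the gradient and Hessian of $\theta\mapsto\LL(y(\theta),u^{k+1})$ are bounded there by a constant $H(T,M,m,d,\omega_0,\beta)$. Put $\eta_0=1/H$. The next step has length at most $1$, so it stays in this set, and Taylor's formula completes the induction. This proves \eqref{eq:steps}, and \eqref{eq:move} follows.

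The first $\theta$-step changes $b'$ by $-\eta\ip{\one}{G(y_{l-1},u^1)}$. It changes the first entry of $v$ by $-\eta\ip{\phi_l^0}{G(y_{l-1},u^1)}$, where $\phi_l^0$ is $\phi_l$ computed with $\xi_l^0$. We have $\|G_{l-1}\|\le C$ and
\[
\|G(y_{l-1},u^1)-G_{l-1}\|+\|\phi_l^0-\phi_l\|\le C\sqrt{\Delta_l}.
\]
The first bound in \eqref{eq:gain} follows. Finally, nonzero entries of $u^k$ exceed $\zeta$ in modulus. Each index that enters or leaves the support thus adds at least $\zeta^2/N$ to the left side of \eqref{eq:steps}.
\end{proof}

Since $\sum_l\Delta_l\le M^2/2$, the support changes only finitely often. Moreover,
\begin{equation}\label{eq:Lambda}
\sum_{l\ge1}(\Delta_l+s_l)\le\Lambda,\qquad\text{where }\Lambda=C\text{ if }B=0\text{, and }\Lambda=CN\text{ otherwise.}
\end{equation}
We take $\Lambda\ge1$.

\subsection{The Training Map}
Fix the state after grade $l-1$. A \emph{pattern} is a sequence $\cS=(S_1,\dots,S_K)$ of supports, and $s(\cS)=\sum_k\#(S_k\triangle S_{k-1})$ with $S_0=\supp u_{l-1}$. There are at most $(KN'')^s$ patterns with $s(\cS)=s$. Let $\cS_0$ be the pattern with $s=0$. Call $\cS$ \emph{admissible} if it equals $\cS_0$ or occurs for some initial value $\xi^0$.

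Replace $H_\zeta$ in the computation of $u^k$ by the coordinate projection $P_{S_k}$. The resulting iteration defines a map $\Psi_\cS:\xi^0\mapsto\xi^K$. When the pattern $\cS$ occurs, $\xi_l=\Psi_\cS(\xi_l^0)$. Let $D$ be the dimension of $\xi$.

\begin{lem}\label{lem:holo}
For admissible $\cS$, the map $E=\Psi_\cS-\mathrm{id}$ is entire on $\mathbb C^D$, real on $\R^D$ and $2\pi$-periodic in each bias. It satisfies $|E|\le C$ on $\{|\operatorname{Im}\xi|\le1\}$.
\end{lem}

\begin{proof}
Only the bound needs proof. First, $\|P_{S_k^c}By_{l-1}\|\le C$ for every $k$. For $\cS_0$, this follows from $\|u_{l-1}-By_{l-1}\|\le C$. Otherwise, take a run with pattern $\cS$ and use $\|u^k-By(\theta^{k-1})\|\le C$ and $\|y(\theta^{k-1})-y_{l-1}\|\le C$.

Put $\tilde y^k=y(\theta^k)-y_{l-1}$ and $\tilde u^k=u^k-By_{l-1}$. The modified iteration reads
\begin{align*}
\tilde u^{k+1}&=P_{S_{k+1}}\bigl(\gamma B\tilde y^k+(1-\gamma)\tilde u^k\bigr)-P_{S_{k+1}^c}By_{l-1},\\
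\theta^{k+1}&=\theta^k-\frac\eta N\sum_i\bigl[A^T(Ay_{l-1}-g+A\tilde y^k)+\beta B^T(B\tilde y^k-\tilde u^{k+1})\bigr]_i\,\nabla_\theta y(\theta^k)_i .
\end{align*}
The norms $\|\tilde u^0\|$ and $\|Ay_{l-1}-g\|$ are bounded. Since $|\sin z|,|\cos z|\le e^{|\operatorname{Im}z|}$, a bound on $|\theta^k-\theta^0|$ bounds $\tilde y_i^k$ and $\nabla_\theta y(\theta^k)_i$, uniformly in $i$ and in $|\operatorname{Im}\xi^0|\le1$. Induction on $k\le K$ now bounds $|\theta^k-\theta^0|$ and $\|\tilde u^k\|$.
\end{proof}

\subsection{The Law of a Trained Layer}

\begin{lem}\label{lem:density}
There is a constant $r\ge2$ such that, for every $\Psi=\mathrm{id}+E$ with the properties in Lemma~\ref{lem:holo} and every $\varphi\in L^r(q)$,
\[
\Bigl|\int\varphi\circ\Psi\,dq-\int\varphi\,dq\Bigr|\le C\|E\|_{L^2(q)}^c\,\|\varphi\|_{L^r(q)} .
\]
\end{lem}

\begin{proof}
Let $M_1$ be the bound on $E$, and let $J=\det\Psi'$. Cauchy's estimates bound $E'$, $E''$ and $J$ on the strip $|\operatorname{Im}\xi|<1/2$.

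\medskip\noindent\textbf{Step 1: The Jacobian is rarely small.}
We claim that for every cube $Q\subset\R^D$ of side $2\pi$,
\begin{equation}\label{eq:sublevel}
\vol\{\xi\in Q:|J(\xi)|\le t\}\le Ct^c\qquad(0<t\le1).
\end{equation}
By Brouwer's theorem, the image under $\Psi$ of a closed ball of radius $M_1+1$ contains the concentric unit ball. The area formula then gives $\max|J|\ge(M_1+1)^{-D}$ on every ball of radius $M_1+1$. By Montel's theorem, the real translates of all possible functions $J$ lie in a compact family $\mathcal H$ of holomorphic functions on the strip, none identically zero. It suffices to prove \eqref{eq:sublevel} for $\mathcal H$ and one closed cube $Q$.

Fix $(J_0,\xi_0)\in\mathcal H\times Q$. Choose a real unit vector $e$ and a small $\varrho>0$ such that $z\mapsto J_0(\xi_0+ze)$ has no zero on the circle $|z|=\varrho$. Let it have $k$ zeros inside. For $(J,\xi)$ near $(J_0,\xi_0)$, the function $J(\xi+ze)$ is bounded away from zero on the circle. By Rouch\'e's theorem it has $k$ zeros $z_1,\dots,z_k$ inside. The minimum modulus principle gives
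\[
|J(\xi+ze)|\ge c\prod_{j\le k}|z-z_j|\qquad(|z|\le\varrho).
\]
So the real $z\in[-\varrho,\varrho]$ with $|J(\xi+ze)|\le t$ have measure at most $Ct^{1/\max(k,1)}$. Fubini's theorem and a finite cover of $\mathcal H\times Q$ prove \eqref{eq:sublevel}.

\medskip\noindent\textbf{Step 2: Rare sets remain rare.}
Where $|J|>t$, the least singular value of $\Psi'$ is at least $ct$. Hence $\Psi$ is injective on a ball of radius $ct$ around such a point. Cut $Q$ into $Ct^{-D}$ cubes of diameter below this radius, and change variables on each. For Borel $Y\subset\R^D$ we obtain
\[
\vol(Q\cap\Psi^{-1}Y)\le C\bigl(t^c+t^{-D-1}\vol Y\bigr).
\]
Optimizing in $t$ gives $\vol(Q\cap\Psi^{-1}Y)\le C(\vol Y)^\alpha$ for every sufficiently small fixed $\alpha\in(0,1)$.

Tile the parameter space, with biases in $[0,2\pi)$, by cubes $Q_j$ indexed by the lattice position $j$ of the weights. On $Q_j$ the density of $q$ is at most $Ce^{-c|j|^2}$. On the $M_1$-neighborhood of $Q_j$, which contains $\Psi(Q_j)$, the density is at least $ce^{-C|j|^2}$. For $Y$ periodic in the biases and $\alpha$ small enough,
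\[
q(\Psi^{-1}Y)\le C\sum_je^{-c|j|^2}\bigl(e^{C|j|^2}q(Y)\bigr)^\alpha\le Cq(Y)^\alpha .
\]
Thus $\Psi_*q$ has a density $\varpi$ with respect to $q$. Taking $Y=\{\varpi>t\}$ gives $q(\varpi>t)\le Ct^{-1/(1-\alpha)}$. Therefore $\|\varpi\|_{L^{1+c}(q)}\le C$.

\medskip\noindent\textbf{Step 3: Closeness in $L^1$.}
Let $\epsilon=\|E\|_{L^2(q)}$. We claim that $\|\varpi-1\|_{L^1(q)}\le C\epsilon^c$, and may assume that $\epsilon>0$ is small. Choose $\varrho=c\sqrt{\log(1/\epsilon)}$ so that the density of $q$ is at least $c\epsilon$ on $\{|W|\le\varrho+2\}$.

Suppose that $|E|=t$ at a point with $|W|\le\varrho+1$. Then $|E|\ge t/2$ on a ball of radius $ct\le1$, and so $\epsilon^2\ge c\epsilon t^{D+2}$. Hence $|E|\le C\epsilon^{1/(D+2)}$ on $\{|W|\le\varrho+1\}$. Taylor's formula with step $\epsilon^{1/(2D+4)}$ gives $|E'|\le C\epsilon^{1/(2D+4)}$ on $U=\{|W|\le\varrho\}$.

It follows that $\Psi$ is injective on $U$, also modulo the periods. Writing $q$ for the density as well, we have $q(\Psi\xi)J(\xi)\ge(1-C\epsilon^c)q(\xi)$ on $U$. Since $q(U^c)\le C\epsilon^c$, a change of variables gives $q(\Psi^{-1}Y)\le q(Y)+C\epsilon^c$ for all $Y$. This proves the claim.

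Interpolating Steps 2 and 3 gives $\|\varpi-1\|_{L^{r/(r-1)}(q)}\le C\epsilon^c$ for a large $r$. H\"older's inequality completes the proof.
\end{proof}

On the event $s_l=0$ we have $|\Psi_{\cS_0}(\xi_l^0)-\xi_l^0|^2\le C\Delta_l$. Elsewhere this quantity is bounded, and $\PP_{l-1}(s_l\ge1)\le\delta_l$. Hence
\begin{equation}\label{eq:quiet}
\|\Psi_{\cS_0}-\mathrm{id}\|_{L^2(q)}^2\le C\delta_l .
\end{equation}
Lemma~\ref{lem:density} now has two consequences:
\begin{gather}
\bigl\|\operatorname{Law}(\xi_l\mid\FF_{l-1})-q\bigr\|_{TV}\le C\delta_l^c,\label{eq:tv}\\
\E_{l-1}\varphi(\xi_l)\le(1+C\delta_l^c)\|\varphi\|_{L^r(q)}\qquad\text{if }B=0\text{ and }\varphi\ge0.\label{eq:transfer}
\end{gather}

\section{Random Sine Layers}\label{app:B}
In this appendix, $\sigma>\sigma_m$, and the layers $z\mapsto\sin(Wz+b)$ are independent with law $q$.

\begin{lem}\label{lem:two}
There is a constant $p\in(0,1/4]$ with the following property. Let two points of norm at most $R$ have distance $\rho>0$, and let $\rho'$ be their distance after one layer. Then
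\[
\E\rho'^{-p}\le\kappa\rho^{-p}+C,\qquad\|\rho'^{-p}\|_{L^r(q)}\le C\rho^{-p}.
\]
\end{lem}

\begin{proof}
Let the points be $z,z'$, and let $w_j$ be the rows of $W$. Then
\begin{equation}\label{eq:diff}
\rho'^2=4\sum_{j=1}^m\sin^2\Bigl(w_j\cdot\frac{z-z'}2\Bigr)\cos^2\Bigl(w_j\cdot\frac{z+z'}2+b_j\Bigr).
\end{equation}
In law, this equals $4\sum_j\sin^2(tZ_j)\cos^2\Theta_j$ with $t=\sigma\rho/(2\sqrt m)\le C$. In this representation,
\[
\rho'/\rho\ge c\,|\cos\Theta_1|\operatorname{dist}\bigl(Z_1,(\pi/t)\mathbb Z\bigr).
\]
The spacing $\pi/t$ is bounded below, so $\E(\rho'/\rho)^{-1/2}\le C$. This gives the second bound whenever $p\le1/(2r)$.

Since $\E\log(\sigma X_m)>0$, we can take such a $p$ with $\E(\sigma X_m)^{-p}<1$. As $\rho\to0$, we have $\rho'/\rho\to\sigma X_m$, and $(\rho'/\rho)^{-p}$ is bounded in $L^2$. Hence $\E(\rho'/\rho)^{-p}\le\kappa<1$ for $\rho\le c$. For $\rho>c$, the second bound gives $\E\rho'^{-p}\le C$.
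\end{proof}

Let $\mathcal X_k$ be the set of $k$-tuples of distinct points of $[-1,1]^m$. Applying one random layer to all $k$ points defines a Markov kernel $\mathsf P$ on $\mathcal X_k$.

We use Harris' theorem in the following form \cite[Theorem 1.2]{hm}. Let a Markov kernel $\mathsf Q$ satisfy $\mathsf QU\le\kappa U+C$ for a function $U\ge0$. Suppose that on each sublevel set of $U$, the measures $\mathsf Q(z,\cdot)$ dominate a common nonzero measure. Then $\mathsf Q$ has a unique invariant probability measure $\mathsf m$, and $\|\mathsf Q^l(z,\cdot)-\mathsf m\|_{TV}\le C'\kappa'^{\,l}(1+U(z))$ for some $C'$ and $\kappa'<1$.

\begin{lem}\label{lem:harris}
For $k\in\{2,3,4\}$, the kernel $\mathsf P$ has an invariant probability measure $\mathsf m_k$, and
\[
\|\mathsf P^l(z,\cdot)-\mathsf m_k\|_{TV}\le C\kappa^l\max_{i\ne j}|z_i-z_j|^{-p/2}.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:two}, the function $U(z)=\sum_{i<j}|z_i-z_j|^{-p}$ satisfies the drift condition for $\mathsf P$, hence for $\mathsf P^{k+2}$. Its sublevel sets are compact. We verify the minorization for $\mathsf P^{k+2}$.

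\medskip\noindent\textbf{Step 1: Two layers reach every open set.}
Fix $z\in\mathcal X_k$. The analytic functions $(w,b)\mapsto\sin(w\cdot z_i+b)$ are linearly independent. So, for almost every first layer, the first coordinates $t_1,\dots,t_k$ of the images are linearly independent over $\mathbb Q$. By Kronecker's theorem, the curve $w\mapsto(\sin wt_i)_{i\le k}$, $w\in\R$, is dense in $[-1,1]^k$.

Each neuron of the second layer can choose its own point on this curve. Thus $\mathsf P^2(z,O)>0$ for every nonempty open $O\subset\mathcal X_k$. By Fatou's lemma, $\mathsf P^2(\cdot,O)$ is lower semicontinuous. It is therefore bounded below on compact sets.

\medskip\noindent\textbf{Step 2: A local density.}
Let $z_i^*=t_i\one$, where $t_1,\dots,t_k\in(-1,1)$ are linearly independent over $\mathbb Q$. We choose $k$ layers that keep all points on the diagonal, and continue to call their coordinates $t_i$.

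In layer $j<k$, take $W=wI$ and $b=(\pi/2-wt_{j+1})\one$. This layer sends $t_i$ to $\cos(w(t_i-t_{j+1}))$. The numbers $|t_i-t_{j+1}|$, $i\le k$, are distinct. So we may choose $w\ne0$ such that the new coordinates are again independent over $\mathbb Q$, and $\sin(w(t_i-t_{j+1}))\ne0$ for $i\ne j+1$. The derivative of the activation in this layer then vanishes at point $j+1$ and at no other point. In layer $k$, take $W=I$ and $b=0$; the derivative of the activation vanishes at no point.

By the chain rule, the derivative of the final position of point $i$ with respect to the bias of layer $j$ is zero for $j<i$. For $j=i$ it is a nonzero multiple of $I$. Hence the derivative of the final $k$-tuple with respect to the $km$ biases is block triangular and invertible.

The inverse function theorem, with the initial points and the weights as parameters, gives a neighborhood $O$ of $z^*$ and a ball $O'\subset\mathcal X_k$ such that $\mathsf P^k(z,\cdot)\ge c\vol|_{O'}$ for $z\in O$. Together with Step 1, this is the required minorization.

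\medskip
Apply Harris' theorem to $\mathsf P^{k+2}$. Its invariant measure is unique, and hence invariant for $\mathsf P$. Since $\mathsf P$ does not increase total variation distances, we get the bound $C\kappa^lU(z)$ for all $l$. The distance is also at most $1$, so we may take the square root of this bound.
\end{proof}

For $N$ distinct points $z=(z_1,\dots,z_N)$, put
\[
V(z)=1+N^{-2}\sum_{i\ne j}|z_i-z_j|^{-p}.
\]
Let $\chi$ be the $\mathsf m_2$-expectation of the product of the first coordinates of the two points. After one layer, each of these coordinates has second moment $1/2$, and they differ almost surely. By invariance, $\chi<1/2$.

\begin{lem}\label{lem:moments}
Let $z\in\mathcal X_N$, and let $\phi\in\R^N$ list the first coordinates of these points after $l\ge1$ layers. Let $h\in\R^N$ satisfy $\|h\|=1$ and $\ip{\one}{h}=0$. Then
\begin{equation}\label{eq:second}
\Bigl|\E\ip\phi h^2-\frac{1/2-\chi}N\Bigr|\le C\kappa^lV(z)^{1/2}.
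\end{equation}
Moreover, for every constant $V_*$ there is a constant $C_0$ such that
\begin{equation}\label{eq:pz}
\PP\bigl(\ip\phi h^2\ge c/N\bigr)\ge c\qquad\text{if }V(z)\le V_*\text{ and }l\ge C_0\log N .
\end{equation}
\end{lem}

\begin{proof}
We have $\E\phi_i^2=1/2$, and $|\E\phi_i\phi_j-\chi|\le C\kappa^l|z_i-z_j|^{-p/2}$ for $i\ne j$. Also, $\sum_ih_i^2=N$ and $\sum_{i\ne j}h_ih_j=-N$. Cauchy--Schwarz applied to the error terms gives \eqref{eq:second}.

Every pair satisfies $|z_i-z_j|^{-p}\le N^2V(z)$. By Lemma~\ref{lem:harris}, $\E\phi_{i_1}\phi_{i_2}\phi_{i_3}\phi_{i_4}$ is therefore within $C\kappa^lNV(z)^{1/2}$ of a number in $[-1,1]$ that depends only on which indices coincide.

Consider the sum of $h_{i_1}h_{i_2}h_{i_3}h_{i_4}$ over one pattern of coincidences. By inclusion--exclusion, it is a fixed linear combination of products of power sums of $h$, of total degree four. Products that contain $\sum_ih_i$ vanish. The others are $(\sum_ih_i^2)^2$ and $\sum_ih_i^4$, both at most $N^2$. Consequently,
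\[
\E\ip\phi h^4\le CN^{-2}+C\kappa^lNV(z)^{1/2}.
\]
For $C_0$ large, the second moment is at least $c/N$ and the fourth is at most $C/N^2$. The Paley--Zygmund inequality gives \eqref{eq:pz}.
\end{proof}

\section{Analysis of the Multi-Grade Iteration}\label{app:C}
We return to the trained network. Until Section~\ref{sec:proofs}, assume $\sigma>\sigma_m$.

\subsection{Training Keeps the Pixels Apart}
Let $V_l=V(a_l(x_1),\dots,a_l(x_N))$. By (A1), $\log V_0\le CN$.

\begin{lem}\label{lem:drift}
There is a constant $V_*$ such that, for all $l\ge1$,
\[
\E_{l-1}\log V_l\le\log V_{l-1}-c+C\,\one_{\{V_{l-1}\le V_*\}}+C(\log N)\,\delta_l .
\]
In particular, all $V_l$ are almost surely finite.
\end{lem}

\begin{proof}
Given $\FF_{l-1}$, write $V_l=\varphi(\xi_l)$. Lemma~\ref{lem:two} gives $\int\varphi\,dq\le\kappa V_{l-1}+C$ and $\|\varphi\|_{L^r(q)}\le CV_{l-1}$. Let $N_1>KN''$. Summing over admissible patterns and using Lemma~\ref{lem:density} and \eqref{eq:quiet}, we get
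\begin{align*}
\E_{l-1}\bigl[V_lN_1^{-s_l}\bigr]&\le\sum_\cS N_1^{-s(\cS)}\int\varphi\circ\Psi_\cS\,dq\\
&\le\Bigl(\kappa+C\delta_l^c+C\sum_{s\ge1}(KN''/N_1)^s\Bigr)V_{l-1}+C .
\end{align*}
Take $N_1$ to be a large constant times $N$. We may assume $c\le1$, so that $Ct^c\le\epsilon+C_\epsilon t$ for every $\epsilon>0$. The right side is then at most $(\kappa_1+C_1\delta_l)V_{l-1}+C_1$ with $\kappa_1<1$. Jensen's inequality and $\log t\le t-1$ yield
\[
\E_{l-1}\log V_l-\log V_{l-1}\le-(1-\kappa_1)+C_1/V_{l-1}+(C_1+\log N_1)\delta_l .
\]
Take $V_*=2C_1/(1-\kappa_1)$.
\end{proof}

\subsection{Progress over a Window of Grades}
Fix this $V_*$, and let $n=\lceil C_0\log N\rceil$ with $C_0\ge1$ from Lemma~\ref{lem:moments}. Call a grade $t\ge1$ \emph{separated} if $V_t\le V_*$.

\begin{lem}\label{lem:window}
There are constants $c_0,C_2>0$ such that, at every separated grade $t$, at least one of the following holds:
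\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E_t\sum_{j=t+1}^{t+2n}(\Delta_j+s_j)\ge c_0n^{-C_2}$;
\item $\PP_t\bigl(\LL_t-\LL_{t+2n}\ge c_0n\|G_t\|^2/N\bigr)\ge c_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on $\FF_t$, renumber so that $t=0$, and suppose that (a) fails. Write $h^\circ=h-\ip\one h\one$. By \eqref{eq:gain} and $n\le CN$,
\[
\Delta_1\ge cn\ip\one{G_0}^2/N.
\]
It thus suffices to prove (b) with $G_0^\circ$ in place of $G_0$, and we may assume $G_0^\circ\ne0$.

\medskip\noindent\textbf{Step 1: Coupling.}
Use the auxiliary variables to couple $\xi_j$ maximally with an $\FF_j$-measurable $\xi_j'$ whose conditional law given $\FF_{j-1}$ is $q$. Then $\xi_{j+1}',\xi_{j+2}',\dots$ are independent of each other and of $\FF_j$. By \eqref{eq:tv} and Jensen's inequality,
\begin{equation}\label{eq:couple}
\PP(\xi_j'\ne\xi_j\text{ for some }j\le2n)\le Cn\,(c_0n^{-C_2})^c .
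\end{equation}
This is as small as we wish if $C_2$ is large and $c_0$ is small. Apply the layers $\xi_j'$ to the features at time $0$, and let $\phi_j'$ and $V_j'$ be the analogues of $\phi_j$ and $V_j$. Lemma~\ref{lem:two} gives $\E V_j'\le C$.

\medskip\noindent\textbf{Step 2: A late neuron detects the initial gradient.}
Fix $l\in(n,2n]$. By \eqref{eq:pz}, there is a constant $c_1>0$ such that, with probability at least $c_1$,
\begin{equation}\label{eq:detect}
|\ip{\phi_l'}{G_0^\circ}|\ge cN^{-1/2}\|G_0^\circ\|.
\end{equation}

\medskip\noindent\textbf{Step 3: The same neuron barely detects the intermediate updates.}
For $1\le j<l$, let $h_j$ be $(G_j-G_{j-1})^\circ$ normalized to length one, or zero if that vector vanishes. It is $\FF_j$-measurable. Applying \eqref{eq:second} conditionally on $\FF_j$ gives
\[
\E|\ip{\phi_l'}{h_j}|\le C\bigl(N^{-1/2}+\kappa^{(l-j)/2}\bigr).
\]
Put $\omega_i=\kappa^{i/4}+1/n$, so that $\sum_{i=0}^{2n}\omega_i\le C$. By Markov's inequality, the event
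\begin{equation}\label{eq:blind}
|\ip{\phi_l'}{h_j}|\le C_3\,\omega_{l-j}\qquad\text{for all }1\le j<l
\end{equation}
fails with probability at most $C(n^2N^{-1/2}+1)/C_3\le C/C_3$. Choose $C_3$ so that this is at most $c_1/4$, and make \eqref{eq:couple} at most $c_1/4$ as well.

\medskip\noindent\textbf{Step 4: Summation.}
Let $\mathcal E_l$ be the event that the coupling succeeds and that \eqref{eq:detect} and \eqref{eq:blind} hold. Then $\PP(\mathcal E_l)\ge c_1/2$. On $\mathcal E_l$ we have $\phi_l'=\phi_l$, so \eqref{eq:move} and \eqref{eq:gain} give
\[
cN^{-1/2}\|G_0^\circ\|\le|\ip{\phi_l}{G_{l-1}^\circ}|+C_3\sum_{j=1}^{l-1}\omega_{l-j}\|G_j-G_{j-1}\|\le C\sum_{j=1}^l\omega_{l-j}\sqrt{\Delta_j}.
\]
By Cauchy--Schwarz, $\sum_{j\le l}\omega_{l-j}\Delta_j\ge c\|G_0^\circ\|^2/N$ on $\mathcal E_l$.

The number of $l\in(n,2n]$ for which $\mathcal E_l$ occurs is at most $n$ and has mean at least $c_1n/2$. With probability at least $c_1/4$, it is therefore at least $c_1n/4$. Summing over these $l$ gives $\sum_{j\le2n}\Delta_j\ge cn\|G_0^\circ\|^2/N$. Decreasing $c_0$ if necessary proves (b).
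\end{proof}

\subsection{A Bound on Hitting Times}

\begin{prop}\label{prop:hit}
Let $l_0\ge0$, let $\tau\ge l_0$ be a stopping time, and let $\vartheta>0$. Let $(\Pi_l)_{l\ge l_0}$ be adapted, nonnegative and nonincreasing. Suppose that for $l_0\le l<\tau$,
\begin{equation}\label{eq:implies}
\LL_l-\LL_{l+2n}\ge c_0n\|G_l\|^2/N\quad\Longrightarrow\quad\Pi_l-\Pi_{l+2n}\ge n\vartheta .
\end{equation}
Then
\[
\E_{l_0}[\tau-l_0]\le C\bigl(\Pi_{l_0}/\vartheta+\log V_{l_0}+n^C\Lambda\bigr).
\]
\end{prop}

\begin{proof}
Let $t_1$ be the first separated grade from $l_0$ on, and let $t_{i+1}$ be the first from $t_i+2n$ on. These are stopping times, and their windows are disjoint. Among the $t_i<\tau$, let $I_a$ count those at which Lemma~\ref{lem:window}(a) holds, and let $I_b$ count the others. Which case holds at $t_i$ is $\FF_{t_i}$-measurable. So \eqref{eq:Lambda} and \eqref{eq:implies} give
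\[
c_0n^{-C_2}\,\E_{l_0}I_a\le\Lambda,\qquad c_0n\vartheta\,\E_{l_0}I_b\le\Pi_{l_0}.
\]
At most $1+2n(I_a+I_b)$ indices $l\in[l_0,\tau)$ have $V_l\le V_*$. Sum Lemma~\ref{lem:drift} over $l_0<l\le\tau\wedge L$, use $\log V_l\ge0$, and let $L\to\infty$. This yields
\[
c\,\E_{l_0}[\tau-l_0]\le\log V_{l_0}+C\bigl(1+2n\,\E_{l_0}[I_a+I_b]\bigr)+Cn\Lambda .\qedhere
\]
\end{proof}

\subsection{Proofs of the Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:threshold}\textup{(i)}]
In this proof, $c_N\le1$ and $C_N$ are positive constants that may also depend on $N$, $A$ and $B$.

Fix $l_0$, and let $S=\supp u_{l_0}$. Let $Q_S$ be $\LL$ with $\|u\|_0$ replaced by $\#S$, restricted to the subspace $\{\supp u\subset S\}$. This is a nonnegative convex quadratic function, so it attains its minimum. Put $e_l^S=(\LL_l-\min Q_S)_+$, and let $\tau'$ be the first $l>l_0$ with $s_l>0$.

For $l_0\le l<\tau'$ we have $\LL_l=Q_S(y_l,u_l)$. The excess of a convex quadratic over its minimum is bounded by a multiple of its squared gradient, and there are finitely many sets $S$. Therefore
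\[
e_l^S\le C_N\bigl(\|G_l\|^2+\|P_S(u_l-By_l)\|^2\bigr).
\]
The last term is at most $C_N\Delta_{l+1}$. Indeed, if the first $u$-step of grade $l+1$ keeps the support, it equals $\gamma P_S(By_l-u_l)$, and \eqref{eq:steps} applies. Otherwise $\Delta_{l+1}\ge c/N$, while the term is at most $C$. Hence the left side of \eqref{eq:implies} implies $e_l^S-e_{l+2n}^S\ge c_Ne_l^S$.

For $j\ge0$, set
\[
\tau^{(j)}=\tau'\wedge\inf\{l\ge l_0:e_l^S\le4^{-j}\},\qquad\Pi_l=\log(1+4^je_l^S).
\]
Then \eqref{eq:implies} holds before $\tau^{(j)}$ with $n\vartheta=c_N/2$. Proposition~\ref{prop:hit} gives $\E_{l_0}[\tau^{(j)}-l_0]\le C_N(1+j+\log V_{l_0})$. It follows that, almost surely,
\[
\sum_{l_0\le l<\tau'}\sqrt{e_l^S}\le C(\tau^{(0)}-l_0)+\sum_{j\ge0}2^{-j}(\tau^{(j+1)}-l_0)<\infty .
\]

Almost surely this holds for all $l_0$. Since the support changes finitely often, some $l_0$ has $\tau'=\infty$. For this $l_0$ and all $l\ge l_0$, we have $\Delta_{l+1}\le e_l^S$. Thus $\sum_l\sqrt{\Delta_l}<\infty$, and $(y_l,u_l)$ converges by \eqref{eq:move}. Since $e_l^S\to0$, the limit $(y^*,u^*)$ minimizes $Q_S$.

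The entries of $u^*$ on $S$ have modulus at least $\zeta$. So $\supp u^*=S$, and every nearby pair has support containing $S$. If that support is $S$, the value of $\LL$ is at least $\min Q_S$. If it is larger, the penalty rises by at least $\lambda/N$, while the other terms are continuous. Hence the limit is a local minimizer.

The proximal inclusion follows by passing to the limit in the first $u$-step of each grade, because the proximal map has a closed graph. If $B=0$, then $S=\emptyset$, and $Q_S$ is the least-squares objective.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}\textup{(ii)}]
Let $\rho_l=|a_l(x)-a_l(x')|$. Suppose that $\rho_{l-1}>0$; otherwise $\rho_l=0$. Let $e$ be the direction of $a_{l-1}(x)-a_{l-1}(x')$, and let $\bar a$ be the midpoint of these two features. By \eqref{eq:diff}, $\rho_l\le Y(\xi_l)\rho_{l-1}$, where
\[
Y(\xi)=\Bigl(\sum_j(w_j\cdot e)^2\cos^2(w_j\cdot\bar a+b_j)\Bigr)^{1/2}.
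\]
Given $\FF_{l-1}$, the variable $Y(\xi_l^0)$ has the law of $\sigma X_m$. By \eqref{eq:move},
\[
|Y(\xi_l)-Y(\xi_l^0)|\le C(1+|W_l^0|)\sqrt{\Delta_l}.
\]
Since $\E\log(\sigma X_m)<0$, there is $\alpha\in(0,1)$ with $\E(\sigma X_m)^\alpha<1$. For $t\ge0$ and $\Gamma>0$, we have $t^{\alpha/2}e^{-\Gamma t}\le\Gamma^{-\alpha/2}$. So, for a large constant $\Gamma$,
\[
\E_{l-1}\bigl[Y(\xi_l)^\alpha e^{-\Gamma\Delta_l}\bigr]\le\E(\sigma X_m)^\alpha+C\Gamma^{-\alpha/2}\le\kappa<1 .
\]
Iterate this bound, and use $\sum_j\Delta_j\le M^2/2$ and $\rho_l\le2R$. We obtain
\begin{equation}\label{eq:collapse}
\E\rho_l\le C\,\E\rho_l^\alpha\le C\kappa^l|x-x'|^\alpha .
\end{equation}
Finally, $\sup_l|f_l(x)-f_l(x')|\le\sum_l|v_l|\rho_l$, and $|v_l|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
(i) We may assume $e_0>0$. For $B=0$ we have $\|G_l\|^2\ge2\mu e_l$. Put $\Pi_l=\log(1+e_l/(\varepsilon e_0))$. For $l<\tau_\varepsilon$,
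\[
\Pi_l-\Pi_{l+2n}\ge\frac{e_l-e_{l+2n}}{e_l+\varepsilon e_0}\ge\frac{e_l-e_{l+2n}}{2e_l}.
\]
Thus \eqref{eq:implies} holds with $\vartheta=c_0\mu/N$. Apply Proposition~\ref{prop:hit} with $l_0=0$, and use $\mu\le M^2$ and $\log V_0+n^C\Lambda\le CN$.

(ii) Apply Proposition~\ref{prop:hit} with $l_0=0$, $\Pi_l=\LL_l$, $\vartheta=c_0\varepsilon/N$ and $\Lambda=CN$.

(iii) The image $y_L$ lies in a subspace of dimension at most $mL+1$ that is determined by $(\xi_1,\dots,\xi_L)$. It is spanned by $\one$ and the values of the neurons at the pixels. Let $Y_g$ be the set of hidden parameters for which this subspace comes within distance $1/2$ of $g$. For fixed $g$, applying \eqref{eq:transfer} $L$ times gives
\[
\PP(\tau_{1/4}\le L\mid g)\le C^L\,q^{\otimes L}(Y_g)^{1/r}.
\]

Now fix the subspace. Its unit ball has a $1/4$-net of size at most $9^{mL+1}$. If $g$ is within $1/2$ of the subspace, then $\|g-z\|\le3/4$ for a point $z$ of the net. This forces $z\ne0$ and $\ip gz/\|z\|\ge\sqrt7/4$. By Hoeffding's inequality, the latter event has probability at most $e^{-7N/32}$ for each $z$. Averaging over $g$ with Jensen's inequality gives
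\[
\PP(\tau_{1/4}\le L)\le C^L\bigl(9^{mL+1}e^{-7N/32}\bigr)^{1/r}.
\]
Take $L=\lfloor cN\rfloor$ with $c$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:off}]
Let $\|h\|_{L^2(\Omega)}=1$, and put $\varphi=|\int_\Omega h\,a_l\,dx|$. This is a bounded function of $\xi_1,\dots,\xi_l$. Since $\int h=0$ and $|v_l|\le C$, the first assertion follows once we show that $\E\varphi\le Ce^{-cl}$. For $\sigma<\sigma_m$, subtract $a_l(0)$ under the integral and apply \eqref{eq:collapse}.

Let $\sigma>\sigma_m$, and first take independent layers with law $q$. Apply Lemma~\ref{lem:two} to the first layer and Lemma~\ref{lem:harris} to the others. For each neuron $j$, the expectation of $a_{l,j}(x)a_{l,j}(x')$ is then within $C\kappa^l|x-x'|^{-p/2}$ of a constant. The constant contributes nothing, because $\int h=0$. Since $|x-x'|^{-p}$ is integrable on $\Omega^2$, Cauchy--Schwarz gives $\int\varphi^2dq^{\otimes l}\le C\kappa^l$. Hence there is a constant $\epsilon>0$ with
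\[
\|\varphi\|_{L^r(q^{\otimes l})}\le Ce^{-3\epsilon l}.
\]

We transfer this bound to the trained layers. Choose $\Gamma$ so that the factor in \eqref{eq:transfer} is at most $e^{\epsilon+\Gamma\delta_l}$. Each $\delta_j$ is $\FF_{j-1}$-measurable, so iterating \eqref{eq:transfer} gives
\[
\E\Bigl[\varphi\,e^{-\Gamma\sum_{j\le l}\delta_j}\Bigr]\le Ce^{-2\epsilon l}.
\]
Since $0\le\Delta_j\le M^2/2$, we have $\E_{j-1}e^{-\Delta_j}\le e^{-c\delta_j}$. So $\exp\sum_{j\le l}(c\delta_j-\Delta_j)$ is a supermartingale, and $\E\exp(c\sum_j\delta_j)\le e^{M^2/2}$. Therefore
\[
\E\varphi\le Ce^{-\epsilon l}+C\,\PP\Bigl(\Gamma\sum_j\delta_j>\epsilon l\Bigr)\le Ce^{-cl}.
\]

For the second assertion, \eqref{eq:move} shows that the Lipschitz constant of $a_l$ is at most $\omega_0\prod_{j\le l}(|W_j^0|+C)$. This product has mean at most $C^l$. Integration by parts gives $\E|\widehat{a_l}(\nu)|\le C^l/|\nu|$. Combine this with the first assertion, applied to the real and imaginary parts of $e^{-i\pi\nu\cdot x}$. We obtain
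\[
\E\sup_l|\widehat{f_l}(\nu)|\le C\sum_{l\ge1}\min\bigl\{C^l/|\nu|,\,e^{-cl}\bigr\}\le C|\nu|^{-c}.\qedhere
\]
\end{proof}

\end{document}
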